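\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\SR}{SR}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of the error bounds for\\
limited-precision stochastic rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
Stochastic rounding to precision $p$ is biased when it uses only $r$ random
bits. El Arar, Fasi, Filip, and Mikaitis showed that sums and inner products
of length $n$ nevertheless satisfy probabilistic error bounds that are, to
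first order, proportional to $\sqrt{n}u_p+nu_{p+r}$, where $u_k=2^{1-k}$.
Their proof expands products of rounding errors over subsets and then invokes
the existing analyses of unbiased stochastic rounding. We give a direct proof
under the same assumptions: independent random bits, and no overflow or
underflow. It follows two scalars through the computation, the sum of the
numbers currently stored and the sum of their magnitudes. The first is a
martingale plus a drift, and the second controls both parts. The bias bound,
the Azuma--Hoeffding bound, and the Bienaym\'e--Chebyshev bound then reduce to
geometric series, for sums and inner products at once. In both probabilistic
bounds the term that depends on the failure probability is halved, and the
other term does not increase.

\paragraph{Keywords.} Stochastic rounding, rounding error analysis,
martingales, summation, inner product

\paragraph{MSC classification} 65G50, 60G42.

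\section{Introduction}

The exact result of a floating-point operation usually falls between two
machine numbers. \emph{Stochastic rounding} (SR) picks one of the two at
random, with probabilities that make the outcome correct on
average~\cite{cfhm22}. The errors of a long computation then tend to cancel,
which is why SR is offered by several low-precision
processors~\cite{effm26b}.

This cancellation is well understood for the ideal operator. Connolly, Higham,
and Mary~\cite{chm21} showed that its errors are mean independent, so that
martingale inequalities apply. Ipsen and Zhou~\cite{ipzh20} bounded the error
of an inner product of length $n$ by a quantity that grows, to first order,
as $\sqrt n$. El Arar et al.~\cite{esop23} obtained the same rate from a
variance estimate.

Hardware, however, draws a fixed number $r$ of random bits per rounding, and
this introduces a bias~\cite{effm25,fife25}. El Arar, Fasi, Filip, and
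Mikaitis~\cite{effm25} formalized the resulting operator $\SR_{p,r}$. Their
main result consists of one bound on the bias and two probabilistic bounds on
the error, each given for recursive summation and for inner
products~\cite[Thms.~2--7]{effm25}.\footnote{Results of~\cite{effm25}
and~\cite{haip23} are numbered as in the arXiv versions.}

Their proof writes the computed result in terms of products of factors
$1+\delta_k$, where the $\delta_k$ are relative rounding errors. An induction
bounds the mean of each product~\cite[Thm.~1]{effm25}. Each $\delta_k$ is then
split into a centered part and a bias, and the products are expanded over all
subsets of their factors~\cite[Lems.~4 and~5]{effm25}. This isolates an
auxiliary sum with unbiased errors, which is estimated by importing the
martingale construction of~\cite{esop23,ipzh20} and the variance lemma
of~\cite{esop23}. The recent extension to Horner's algorithm and pairwise
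summation~\cite{effm26a} uses the same decomposition, and we know of no other
proof.

We show that neither the products nor the auxiliary sum are needed. It is
enough to follow the sum of the stored numbers and the sum of their magnitudes
in the computation that is actually performed. Beyond elementary probability,
the only result we use is the Azuma--Hoeffding inequality.

Several ingredients are known. That the error of a sum is the sum of its local
errors is classical~\cite[eq.~(4.2)]{high02}. For unbiased errors, this
identity is behind the martingales of Ipsen and Zhou~\cite{ipzh20} and of
Hallman and Ipsen~\cite[Lem.~2.6]{haip23}, and bounds in terms of the height
of a summation tree appear in~\cite{oeps25,haip23}. The splitting of a process
into a martingale and a drift is Doob's decomposition, and a separation of
this kind was used for SR in~\cite{esop24}. The bound $u_p^2/4$ on the
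variance of one relative error is in~\cite{effm25,esop23}, and our
second-moment recursion resembles that of~\cite[Lem.~3.1]{esop23}. What we add
is the observation that, in the biased case, a single random scalar controls
the drift, the range, and the variance of every step. The paper is organized
as follows.
\begin{itemize}
\item In Section~\ref{sec:properties}, we prove a one-step lemma and deduce
the three bounds for any summation performed in $m$ steps. As
in~\cite{effm25}, the operator $\SR_{p,r}$ is defined by truncation, the
random bits are independent, and overflow and underflow are excluded.
\item In Section~\ref{sec:applications}, we obtain the six theorems
of~\cite{effm25} by taking $m=n-1$ and $m=n$.
\item In Section~\ref{sec:complements}, we add two complements that the main
proof does not use. We allow truncation to be replaced by any deterministic
rounding mode, and we reprove the product decomposition of~\cite{effm25} in a
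few lines.
\item In Section~\ref{sec:bounds}, we compare the constants.
\end{itemize}

\section{Notation and definitions}

\subsection{Probability}

All our random variables take finitely many values. Given a sequence of random
vectors $x^{(0)},\dots,x^{(m)}$, we write $\EE_j$ for the expectation
conditional on $x^{(0)},\dots,x^{(j)}$. We call $d_0,\dots,d_{m-1}$
\emph{martingale differences} if $d_j$ is a function of
$x^{(0)},\dots,x^{(j+1)}$ and $\EE_j(d_j)=0$. In that case
$\EE(d_id_j)=\EE(d_i\,\EE_j(d_j))=0$ for $i<j$.

A random variable confined to an interval of length $\ell$ has variance at
most $\ell^2/4$, because it stays within $\ell/2$ of the midpoint. The
corresponding tail bound is the following.

\begin{lemma}[Azuma--Hoeffding inequality, {\cite[Lem.~A.7]{celu06}}]
\label{lem:azuma}
Let $d_0,\dots,d_{m-1}$ be martingale differences and let
$\ell_0,\dots,\ell_{m-1}$ be positive constants. Suppose that $d_j$ lies in an
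interval of length $\ell_j$ determined by $x^{(0)},\dots,x^{(j)}$. Then, for
$0<\lambda<1$, with probability at least $1-\lambda$,
\[
\Bigl\lvert\sum_j d_j\Bigr\rvert
\le\Bigl(\frac12\ln(2/\lambda)\sum_j\ell_j^2\Bigr)^{1/2}.
\]
\end{lemma}

\subsection{Floating-point arithmetic}

Fix positive integers $p$ and $r$, let $u_k=2^{1-k}$, and abbreviate
\[
u=u_p,\qquad v=u_{p+r}=2^{-r}u.
\]
We work with binary floating-point numbers and assume throughout that there is
no overflow or underflow. Let $\lfloor t\rfloor_p\le t\le\lceil t\rceil_p$ be
the closest precision-$p$ numbers on either side of $t\in\mathbb R$. They have
the same sign as $t$, and
\begin{equation}\label{eq:gap}
\lceil t\rceil_p-\lfloor t\rfloor_p\le u\abs t.
\end{equation}
Let $\fl_{p+r}(t)$ be $t$ with its significand truncated to $p+r$ bits. Then
\begin{equation}\label{eq:fl}
\lfloor t\rfloor_p\le\fl_{p+r}(t)\le\lceil t\rceil_p,\qquad
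\abs{\fl_{p+r}(t)-t}\le v\abs t,
\end{equation}
and also $\abs{\fl_{p+r}(t)}\le\abs t$.

The bounds involve the condition number
$\kappa(x)=\sum_i\abs{x_i}/\abs{\sum_ix_i}$ of a nonzero sum and the function
\begin{equation}\label{eq:gamma}
\gamma_m(t)=(1+t)^m-1=t\sum_{j=0}^{m-1}(1+t)^j.
\end{equation}
By~\eqref{eq:gamma} and the binomial theorem,
\begin{equation}\label{eq:compare}
2^{-r}\gamma_m(u)\le mv(1+u)^{m-1}\le\gamma_m(u+v)-\gamma_m(u).
\end{equation}

\subsection{Stochastic rounding}

\begin{definition}[Limited-precision SR, {\cite[Def.~4]{effm25}}]
\label{def:sr}
For $t\in\mathbb R$, $\SR_{p,r}(t)$ is the random variable with values in
$\{\lfloor t\rfloor_p,\lceil t\rceil_p\}$ whose mean is $\fl_{p+r}(t)$.
\end{definition}

In an algorithm, each rounding uses its own random bits, independent of all
the others.

\section{Properties of summation under limited-precision SR}
\label{sec:properties}

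We describe sums and inner products in the same way, by letting the general
summation algorithm of~\cite[Alg.~4.1]{high02} perform several roundings at a
time.

\begin{definition}\label{def:steps}
A \emph{step} partitions the entries of a vector into groups, possibly of size
one, replaces each group by its exact sum, and applies $\SR_{p,r}$ to some of
these sums. A \emph{summation of $x\in\mathbb R^n$ in $m$ steps} is a fixed
sequence of steps $x=x^{(0)}\to x^{(1)}\to\dots\to x^{(m)}$ that ends with a
single entry $\widehat y$.
\end{definition}

The two scalars that we follow are
\[
y_j=\sum_i x^{(j)}_i,\qquad w_j=\sum_i\abs{x^{(j)}_i}.
\]
Thus $y_0$ is the exact sum $y$, and $y_m=\widehat y$ is the computed one.

\begin{lemma}\label{lem:step}
Let $0\le j<m$. Given $x^{(0)},\dots,x^{(j)}$, the sum $y_{j+1}$ lies in an
interval of length $uw_j$, and $\abs{\EE_j(y_{j+1})-y_j}\le vw_j$. Moreover,
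\begin{equation}\label{eq:growth}
w_j\le(1+u)^jw_0,\qquad
\EE(w_j)\le(1+v)^jw_0,\qquad
\EE(w_j^2)\le(1+u^2/4)^jw_0^2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x^{(0)},\dots,x^{(j)}$. Let $z$ be the vector of exact group sums formed
from $x^{(j)}$, and write $\widehat z=x^{(j+1)}$. Then $\sum_iz_i=y_j$ and
$\norm z_1\le w_j$. Since rounding preserves signs, both $y_{j+1}$ and
$w_{j+1}$ have the form $\sum_i\sigma_i\widehat z_i$ with fixed
$\sigma_i=\pm1$. By~\eqref{eq:gap}, such a sum lies in an interval of length
$uw_j$ that contains $\sum_i\sigma_iz_i$. By~\eqref{eq:fl}, its mean is within
$vw_j$ of $\sum_i\sigma_iz_i$. This proves the claims on $y_{j+1}$ and gives
\[
w_{j+1}\le(1+u)w_j,\qquad \EE_j(w_{j+1})\le(1+v)w_j,
\]
as well as
\begin{equation}\label{eq:second}
\EE_j(w_{j+1}^2)\le\bigl(\EE_j(w_{j+1})\bigr)^2+u^2w_j^2/4.
\end{equation}
Truncation does not increase magnitudes, so in fact
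$\EE_j(w_{j+1})\le w_j$, and the right-hand side of~\eqref{eq:second} is at
most $(1+u^2/4)w_j^2$. Induction on $j$ yields~\eqref{eq:growth}.
\end{proof}

Each of the three estimates in~\eqref{eq:growth} leads to one error bound.

\begin{theorem}\label{thm:main}
Let $\widehat y$ be the result of a summation of $x\in\mathbb R^n$ in $m\ge1$
steps, and let $y=\sum_ix_i\ne0$. Then
\begin{equation}\label{eq:bias}
\frac{\abs{\EE(\widehat y)-y}}{\abs y}\le\kappa(x)\gamma_m(v),
\end{equation}
and for $0<\lambda<1$ each of the bounds
\begin{align}
\frac{\abs{\widehat y-y}}{\abs y}
&\le\kappa(x)\Bigl(\tfrac12\sqrt{u\gamma_{2m}(u)}\sqrt{\ln(2/\lambda)}
 +2^{-r}\gamma_m(u)\Bigr),\label{eq:ah}\\
\frac{\abs{\widehat y-y}}{\abs y}
&\le\kappa(x)\Bigl(\tfrac12\sqrt{\gamma_m(u^2)/\lambda}
 +2^{-r}\gamma_m(u)\Bigr)\label{eq:bc}
\end{align}
holds with probability at least $1-\lambda$.
\end{theorem}

\begin{proof}
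Note that $w_0=\kappa(x)\abs y$. All sums below run over $0\le j<m$. The
variables $d_j=y_{j+1}-\EE_j(y_{j+1})$ are martingale differences, and
\[
\widehat y-y=M+D,\qquad M=\sum_jd_j,\qquad
D=\sum_j\bigl(\EE_j(y_{j+1})-y_j\bigr).
\]
Lemma~\ref{lem:step} gives $\abs D\le v\sum_jw_j$. Hence,
by~\eqref{eq:growth} and~\eqref{eq:gamma},
\[
\EE\abs D\le\gamma_m(v)w_0
\qquad\text{and}\qquad
\abs D\le2^{-r}\gamma_m(u)w_0.
\]
The first inequality proves~\eqref{eq:bias}, because $\EE(M)=0$. The second
gives the last term of~\eqref{eq:ah} and~\eqref{eq:bc}, so it remains to
bound $M$.

Given the past, $d_j$ lies in an interval of length
$uw_j\le\ell_j:=u(1+u)^jw_0$, and
\[
\sum_j\ell_j^2=u^2\,\frac{\gamma_{2m}(u)}{2u+u^2}\,w_0^2
\le\tfrac12u\gamma_{2m}(u)w_0^2.
\]
Lemma~\ref{lem:azuma} now gives~\eqref{eq:ah}. The same interval shows that
$\EE_j(d_j^2)\le u^2w_j^2/4$, whence
\[
\EE(M^2)=\sum_j\EE(d_j^2)\le\frac{u^2}4\sum_j(1+u^2/4)^jw_0^2
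\le\tfrac14\gamma_m(u^2)w_0^2.
\]
The Bienaym\'e--Chebyshev inequality gives~\eqref{eq:bc}.
\end{proof}

\section{Error analysis of sums and inner products}
\label{sec:applications}

To recover the results of~\cite{effm25} in their original form, we only have
to count steps.

\subsection{Recursive summation}

Let $a\in\mathbb R^n$ with $n\ge2$ and $y=\sum_ia_i\ne0$. Recursive summation
returns $\widehat y=\widehat s_n$, where $\widehat s_1=a_1$ and
$\widehat s_k=\SR_{p,r}(\widehat s_{k-1}+a_k)$.

\begin{theorem}[{\cite[Thms.~2--4]{effm25}}]\label{thm:sum}
The computed sum satisfies
$\abs{\EE(\widehat y)-y}/\abs y\le\kappa(a)\gamma_{n-1}(v)$. For
$0<\lambda<1$, each of the bounds
\begin{align*}
\frac{\abs{\widehat y-y}}{\abs y}
&\le\kappa(a)\Bigl(\sqrt{u\gamma_{2(n-1)}(u)}\sqrt{\ln(2/\lambda)}
 +\gamma_{n-1}(u+v)-\gamma_{n-1}(u)\Bigr),\\
\frac{\abs{\widehat y-y}}{\abs y}
&\le\kappa(a)\Bigl(\sqrt{\gamma_{n-1}(u^2)/\lambda}
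 +\gamma_{n-1}(u+v)-\gamma_{n-1}(u)\Bigr)
\end{align*}
holds with probability at least $1-\lambda$.
\end{theorem}

\begin{proof}
The vectors $x^{(j)}=(\widehat s_{j+1},a_{j+2},\dots,a_n)$ form a summation of
$a$ in $n-1$ steps. Apply Theorem~\ref{thm:main} and~\eqref{eq:compare}.
\end{proof}

\subsection{Inner products}

Let $a,b\in\mathbb R^n$ with $y=\sum_ia_ib_i\ne0$, and write
$a\circ b=(a_1b_1,\dots,a_nb_n)$. The computed inner product is
$\widehat y=\widehat s_n$, where $\widehat s_1=\SR_{p,r}(a_1b_1)$ and
$\widehat s_k=\SR_{p,r}\bigl(\widehat s_{k-1}+\SR_{p,r}(a_kb_k)\bigr)$.

\begin{theorem}[{\cite[Thms.~5--7]{effm25}}]\label{thm:ip}
The computed inner product satisfies
$\abs{\EE(\widehat y)-y}/\abs y\le\kappa(a\circ b)\gamma_n(v)$. For
$0<\lambda<1$, each of the bounds
\begin{align*}
\frac{\abs{\widehat y-y}}{\abs y}
&\le\kappa(a\circ b)\Bigl(\sqrt{u\gamma_{2n}(u)}\sqrt{\ln(2/\lambda)}
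 +\gamma_n(u+v)-\gamma_n(u)\Bigr),\\
\frac{\abs{\widehat y-y}}{\abs y}
&\le\kappa(a\circ b)\Bigl(\sqrt{\gamma_n(u^2)/\lambda}
 +\gamma_n(u+v)-\gamma_n(u)\Bigr)
\end{align*}
holds with probability at least $1-\lambda$.
\end{theorem}

\begin{proof}
Each rounding has its own random bits, so we may round all the products before
starting the additions. This is a summation of $a\circ b$ in $n$ steps: one
step rounds every entry, and $n-1$ steps add the results. Apply
Theorem~\ref{thm:main} and~\eqref{eq:compare}.
\end{proof}

\begin{remark}
The two theorems of~\cite{effm26a} follow in the same way. Pairwise summation
takes $m=\lceil\log_2n\rceil$ steps. In Horner's algorithm for
$\sum_{i=0}^na_i\xi^i$ with $\xi\ne0$, multiply both values computed in the
$k$th iteration by $c=\xi^{n-k}$. The result is a summation of the terms
$a_i\xi^i$ in $m=2n$ steps, with roundings of the form
$t\mapsto c\SR_{p,r}(t/c)$. The properties of rounding used in
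Lemma~\ref{lem:step} are unaffected by this scaling.
\end{remark}

\section{Two complements}
\label{sec:complements}

\subsection{Rounding modes other than truncation}

It is noted in~\cite{effm25} that $\fl_{p+r}$ may be a rounding mode other
than truncation. We used truncation only for the last estimate
in~\eqref{eq:growth}, and hence only for~\eqref{eq:bc}. For other modes, we
compensate for the faster growth of $\EE(w_j^2)$ by damping the martingale.

\begin{proposition}\label{prop:modes}
Let $\fl_{p+r}$ be any function with
$\fl_{p+r}(t)\in\{\lfloor t\rfloor_{p+r},\lceil t\rceil_{p+r}\}$. Then
Theorem~\ref{thm:main} remains true, provided that the term
$2^{-r}\gamma_m(u)$ in~\eqref{eq:bc} is replaced by
$\gamma_m(u+v)-\gamma_m(u)$. In particular, Theorems~\ref{thm:sum}
and~\ref{thm:ip} hold unchanged.
\end{proposition}

\begin{proof}
Since~\eqref{eq:fl} still holds, so do the proofs of~\eqref{eq:bias}
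and~\eqref{eq:ah}. From~\eqref{eq:second} we now get
$\EE(w_j^2)\le\rho^jw_0^2$ with $\rho=(1+v)^2+u^2/4$. Let
\[
\theta=\frac{1+u-v}{1+u}\in(0,1),\qquad M'=\sum_j\theta^jd_j.
\]
We have $\theta(1+v)=1+v(u-v)/(1+u)\le1+u^2/4$. As $u\le1$, it follows that
$\theta^2\rho\le(1+u^2/4)^2+u^2/4\le1+u^2$, and so
\[
\EE(M'^2)\le\frac{u^2}4\sum_j(\theta^2\rho)^jw_0^2
\le\tfrac14\gamma_m(u^2)w_0^2.
\]
Using $\abs{d_j}\le uw_j$, then~\eqref{eq:growth}, and then the convexity of
$t\mapsto t^j$, we obtain
\begin{align*}
\abs{\widehat y-y-M'}
&\le\sum_j\bigl(v+u(1-\theta^j)\bigr)w_j\\
&\le w_0\sum_j\Bigl(v(1+u)^j+u\bigl((1+u)^j-(1+u-v)^j\bigr)\Bigr)\\
&\le w_0\sum_j\Bigl(v(1+u+v)^j+u\bigl((1+u+v)^j-(1+u)^j\bigr)\Bigr)\\
&=w_0\bigl(\gamma_m(u+v)-\gamma_m(u)\bigr).
\end{align*}
Apply the Bienaym\'e--Chebyshev inequality to $M'$.
\end{proof}

\subsection{Products of rounding errors}

The decomposition on which~\cite{effm25} is built is also put forward there as
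a model for other algorithms. We did not need it, but it has a short proof
too, valid for all the modes of Proposition~\ref{prop:modes}.

\begin{proposition}[{\cite[Lem.~5]{effm25}}]
Let $c_1,\dots,c_n$ be the values rounded by $\SR_{p,r}$ in a sequence of
operations. Write $\SR_{p,r}(c_k)=c_k(1+\delta_k)$ and
$\fl_{p+r}(c_k)=c_k(1+\beta_k)$, with $\delta_k=\beta_k=0$ if $c_k=0$, and let
$\alpha_k=\delta_k-\beta_k$. Then
$\EE(\alpha_k\mid\alpha_1,\dots,\alpha_{k-1})=\EE(\alpha_k)=0$. Moreover, for
$1\le i\le n$ and $m=n-i+1$, the difference
$\mathcal B_i=\prod_{k=i}^n(1+\delta_k)-\prod_{k=i}^n(1+\alpha_k)$ satisfies
\[
\abs{\mathcal B_i}\le mv(1+u)^{m-1}\le\gamma_m(u+v)-\gamma_m(u).
\]
\end{proposition}

\begin{proof}
The first $k-1$ roundings determine $c_k$ and $\alpha_1,\dots,\alpha_{k-1}$.
Given these roundings, $\alpha_k$ has mean zero by Definition~\ref{def:sr},
and the first claim follows from the tower property. Exchanging the factors
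one at a time gives
\[
\mathcal B_i=\sum_{k=i}^n\beta_k
\prod_{l=i}^{k-1}(1+\delta_l)\prod_{l=k+1}^n(1+\alpha_l).
\]
By~\eqref{eq:gap} and~\eqref{eq:fl}, $\abs{\delta_l},\abs{\alpha_l}\le u$ and
$\abs{\beta_k}\le v$. Each of the $m$ terms is therefore at most
$v(1+u)^{m-1}$ in magnitude, and we conclude by~\eqref{eq:compare}.
\end{proof}

The formula for $\mathcal B_i$ as a sum over subsets in~\cite{effm25} is what
one gets by multiplying out $\prod_k\bigl((1+\alpha_k)+\beta_k\bigr)$.

\section{Bound analysis}
\label{sec:bounds}

Theorem~\ref{thm:main} holds for all $m$, $p$, and $r$, with no smallness
condition. When $mu\ll1$, the factors that multiply $\kappa(x)$
in~\eqref{eq:ah} and~\eqref{eq:bc} are, to first order,
\[
\sqrt{\tfrac12m\ln(2/\lambda)}\;u_p+mu_{p+r}
\qquad\text{and}\qquad
\tfrac12\sqrt{m/\lambda}\;u_p+mu_{p+r}.
\]
For fixed $\lambda$ the two terms are comparable when $2^r\approx\sqrt m$, in
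agreement with the choice $r=\lceil(\log_2n)/2\rceil$ recommended
in~\cite{effm25}.

The terms containing $\lambda$ are half of those in~\cite{effm25}, because we
use the length of the interval that contains $d_j$ and not only a bound on
$\abs{d_j}$. The argument does not depend on this refinement. The symmetric
form of the Azuma--Hoeffding inequality quoted in~\cite{effm25}, applied with
$\abs{d_j}\le\ell_j$, gives~\eqref{eq:ah} without the factor $1/2$, which is
enough for Theorems~\ref{thm:sum} and~\ref{thm:ip}.

The term $2^{-r}\gamma_m(u)$ is the classical worst-case bound $\gamma_m(u)$,
halved once for every random bit. Its first-order value $mv$ cannot be
reduced. Indeed, take $a_1=1$ and $a_2=\dots=a_n=\varepsilon$ with
$0<\varepsilon<v$. Truncation gives $\fl_{p+r}(1+\varepsilon)=1$, so recursive
summation always returns $1$. Here $\kappa(a)=1$, $m=n-1$, and the relative
error is $m\varepsilon/(1+m\varepsilon)$.

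\section{Conclusions}

We have derived the error bounds of~\cite{effm25} from one lemma on a single
step of the computation. The sum of the stored numbers is a martingale plus a
drift, and both parts are controlled by the sum of their magnitudes. The mean
of this quantity gives the bias bound, its maximum gives the drift term and
the Azuma--Hoeffding bound, and its second moment gives the
Bienaym\'e--Chebyshev bound. The algorithm enters only through its number of
steps, so that sums and inner products need no separate analyses.

\end{document}
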